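# Short Proofs of Two Failure Modes in AI Retraining

Claude

*Autonomous unpublished manuscript*

## Abstract

An AI model that is retrained greedily on feedback from strategic users can fail even when both sides have the same objective. Anonymous (2026) prove two theorems to this effect: every non-trivial instance gets stuck at a suboptimal outcome with positive probability, and a positive-measure set of instances ends up worse than it started. We give short, self-contained proofs of both.

The main simplification concerns the second theorem. We replace a three-stage argument with one construction, in which a single prompt changes its answer once. It covers more game sizes than the original, and the fraction of utility lost can be arbitrarily close to one.

## 1 Introduction

When a model is retrained on its own interactions, the data depends on how users have adapted to it. Anonymous (2026) study this loop in a game where users choose prompts, the designer sees rewards but not intents, and each prompt is assigned the answer with the best average so far. They identify two failure modes: *optimization failure* (their Theorem 3.2) and *model deterioration* (their Theorems 4.3–4.5 and Remark 4.6). We prove these statements in full, using no outside results.

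For optimization failure, it suffices to trap the designer on a single answer. The users' choices then have no effect on utility, and the proof takes one paragraph. The original proof is already short and uses the same kind of trap, so this saving is modest. However, the same reasoning also yields their bound for biclustered games, which was proved with an invariance lemma and a martingale inequality.

For model deterioration, the original proof computes the trajectory of a small example, extends it to a region defined by eleven inequalities, and embeds many copies in a large game. It must then show that the copies do not interact and that leftover intents do no harm. We treat all sizes at once, and let the leftover intents cause the failure. They get little from any answer, but slightly prefer one that is valuable to somebody else. They crowd onto it and dilute its average until the designer drops it for good. One threshold comparison controls all the other prompts.

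This construction works whenever intents and answers both outnumber prompts, and for any amount of initial data. With $|I|$ intents and $K$ prompts, only about a $1/(|I|-K+1)$ fraction of the initial utility survives.

### 1.1 Related Work

**Retraining dynamics.** The model and the theorems we reprove are from Anonymous (2026), whose proofs are the only earlier ones we know. Both failure modes are also announced in the abstract of Banihashem et al. (2026). In the main example of Anonymous (2026), an estimate falls because a satisfied user *leaves* a prompt. In ours, it falls because dissatisfied users *arrive*. For three intents, this possibility appears in their Appendix D.6, where linear programming gives a worst-case factor of two for "one-switch" trajectories. Our contribution is to use it for a direct proof at all sizes. We do not revisit their experiments, Nash-devious games, or monotonicity results.

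**Greedy bandits.** It is folklore that the greedy algorithm never tries an arm whose initial rewards are all zero if another arm has a positive one. See Banihashem et al. (2023, arXiv version, Footnote 7) and the introduction of Slivkins et al. (2025). Section 3 rests on this idea, as do Theorems 3.2 and 3.4 of Anonymous (2026).

**Selection effects.** Moving individuals between groups can change group averages without changing anyone's outcome. This is known as the Will Rogers phenomenon (Feinstein et al., 1985), and our dilution effect is of the same kind. Narang et al. (2026) show that user choice among competing gradient-based learners can lead to poor population-wide performance.

## 2 Model and Preliminaries

**The retraining game.** There are finite sets of intents $I$, answers $A$ and prompts $[K]$, each of size at least two. The *game size* is $(|I|,K,|A|)$. Answer $a$ gives intent $i$ a reward in $[0,1]$ with mean $\mu_{i,a}$. The designer picks an answer policy $\pi_{\mathtt A}:[K]\to A$, the users pick a prompting policy $\pi_{\mathtt P}:I\to[K]$, and both receive utility

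$$u(\pi_{\mathtt P},\pi_{\mathtt A})=\sum_{i\in I}\mu_{i,\,\pi_{\mathtt A}(\pi_{\mathtt P}(i))}.$$

**Initial data.** Fix a surjective prompting policy $\pi_{\mathtt P}^{\mathtt{init}}$ and an integer $n_0\ge1$. For each pair $(i,a)$, we draw $n_0$ independent rewards and record them under the prompt-answer pair $(\pi_{\mathtt P}^{\mathtt{init}}(i),a)$. At any time, the *estimate* $\widehat\mu_{p,a}$ is the average of all rewards recorded under $(p,a)$.

**Learning dynamics.** In round $t=1,2,\dots$, the designer and then the users choose

$$\pi_{\mathtt A}^t(p)\in\arg\max_{a\in A}\widehat\mu_{p,a},\qquad \pi_{\mathtt P}^t(i)\in\arg\max_{p\in[K]}\mu_{i,\pi_{\mathtt A}^t(p)},\tag{1}$$

with ties broken arbitrarily. Each intent then draws one fresh reward, which is recorded under the prompt it used and the answer it received.

**Equilibrium benchmark.** Let $u^*$ be the maximum of $u$. Neither player can gain by deviating from a maximizer, so the optimal Nash equilibria are exactly the policy pairs with utility $u^*$.

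## 3 Optimization Failures

In this section all rewards are independent Bernoulli variables.

**Definition 3.1.** The event $\mathtt{FAIL}$ occurs if there is an $\eta>0$ such that $\frac1T\sum_{t\le T}u(\pi_{\mathtt P}^t,\pi_{\mathtt A}^t)\le u^*-\eta$ for all large $T$.

**Theorem 3.2** (Anonymous, 2026, Theorem 3.2)**.** *Let all mean rewards lie in $[\alpha,1-\alpha]$, where $\alpha>0$. If some answer policy belongs to no optimal Nash equilibrium, then*

$$\mathbb P[\mathtt{FAIL}]\ \ge\ \alpha^{\,n_0|I||A|}.$$

*Proof.* Let $a$ be an answer used by that policy. Sending every intent to a prompt that returns $a$ cannot produce an optimal pair, so $\sum_i\mu_{i,a}<u^*$. With probability at least $\alpha^{n_0|I||A|}$, all initial rewards of $a$ are $1$ and all other initial rewards are $0$. The estimates of $a$ then stay positive forever, since rewards are nonnegative. The estimates of any other answer stay at $0$ until it is first selected, so it is never selected. Hence every round has utility $\sum_i\mu_{i,a}<u^*$. ∎

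**Failure via required answers.** An answer is *required* if the answer policy of every optimal Nash equilibrium uses it. In that case we only need to suppress one answer.

**Theorem 3.3.** *Let $a^*$ be required. Suppose each intent has an answer other than $a^*$ with mean reward at least $\Delta>0$. Then*

$$\mathbb P[\mathtt{FAIL}]\ \ge\ \big(1-(1-\Delta)^{n_0}\big)^K\ \prod_{i\in I}(1-\mu_{i,a^*})^{n_0}.$$

*Proof.* For each prompt, choose an intent that starts there and an answer other than $a^*$ with mean at least $\Delta$ for that intent. Consider the event that each of these $K$ pairs has a positive initial reward and all initial rewards of $a^*$ are $0$. By independence, its probability is at least the stated bound. On this event every prompt keeps a positive estimate forever, so, as before, $a^*$ is never selected. The policy pairs that omit $a^*$ are finitely many and all suboptimal, so $\mathtt{FAIL}$ occurs. ∎

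**Remark 3.4.** Theorem 3.3 contains two further results of Anonymous (2026).

- Their Theorem 3.4 assumes that all means lie in $[\alpha,1-\alpha]$. Taking $\Delta=\alpha$ and using $K\le|I|$ gives $\mathbb P[\mathtt{FAIL}]\ge\alpha^{2n_0|I|}$.
- Their Theorem 3.9 assumes that the reward matrix is block-diagonal, with entries at least $\Delta$ inside the blocks. The block $I^*\times A^*$ containing $a^*$ has at least two answers and entries at most $1-\alpha$. Intents outside $I^*$ then contribute $1$ to the product, and the leading factor is at least $1-Ke^{-\Delta n_0}$. Thus $\mathbb P[\mathtt{FAIL}]\ge\frac12\alpha^{n_0|I^*|}$ once $n_0\ge\ln(2K)/\Delta$. Their assumption that $\pi_{\mathtt P}^{\mathtt{init}}$ respects the blocks is not needed.

## 4 Model Deterioration

As in the original theorems, rewards are now deterministic: answer $a$ gives intent $i$ exactly $\mu_{i,a}$.

**Definition 4.1.** Let $W_0=u(\pi_{\mathtt P}^{\mathtt{init}},\pi_{\mathtt A}^1)$ and $W_\infty=\lim_{T\to\infty}\frac1T\sum_{t\le T}u(\pi_{\mathtt P}^t,\pi_{\mathtt A}^t)$. An instance exhibits *robust deterioration* if this limit exists, $W_\infty<W_0$, and no tie ever occurs in (1). A set of instances is *non-degenerate* if its reward matrices have positive Lebesgue measure in $[0,1]^{I\times A}$.

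**An example.** The following game, with two prompts and $n_0=1$, illustrates the idea. It is not used in the proof.

| intent | initial prompt | answer 0 | answer 1 | answer 2 |
|---|---|---|---|---|
| resident 1 | 1 | 0.7 | 1 | 0 |
| resident 2 | 2 | 0 | 0 | 1 |
| visitor | 2 | 0 | 0.02 | 0.01 |

The designer first gives answer $k$ at prompt $k$. The visitor moves to prompt 1, which lowers $\widehat\mu_{1,1}$ to $2.02/3<0.7$. The designer switches that prompt to answer 0, the visitor goes back, and answer 1 is never tried again. Utility has fallen from $2.01$ to $1.71$.

**Existence and non-degeneracy.** In general we use one resident per prompt and make everyone else a visitor.

**Theorem 4.2.** *Let $K\ge2$, $|I|>K$, $|A|>K$, $n_0\ge1$ and $\epsilon\in(0,1)$. Put $N=|I|-K+1\ge2$. There is a non-degenerate set of instances of size $(|I|,K,|A|)$ that exhibit robust deterioration, with*

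$$W_0>1-\epsilon\qquad\text{and}\qquad W_\infty<1/N+\epsilon.$$

*Proof.* Number the intents from $1$ and the answers from $0$. Intent $k\in[K]$ is a *resident* and starts at prompt $k$. The other $N-1$ intents are *visitors* and start at prompt 2. Let $\delta=\epsilon/(2N|I|)$. The reward matrix has $K+1$ *large* entries:

$$\mu_{1,1}\in(1-\delta,\,1),\qquad \mu_{1,0}\in\big(\tfrac1N+\delta,\ \tfrac1N+2\delta\big),\qquad \mu_{k,k}\in(N\delta,\,2N\delta)\quad(2\le k\le K).$$

All other entries lie in $(0,\delta)$, and each visitor strictly ranks answer 1 first and answer 2 second. Since $\delta<1/(2N^2)$, every large entry lies in $(N\delta,1)$, and

$$\mu_{1,1}/N+\delta\ <\ \mu_{1,0}\ <\ \mu_{1,1}.\tag{2}$$

These matrices form a nonempty open set. Discard those whose entries are linearly dependent over $\mathbb Q$. They lie on countably many hyperplanes, so positive measure remains. Estimates of different answers are averages of entries from different columns, so the designer now never faces a tie.

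Consider the "good" and "bad" answer policies

$$G=(1,2,\dots,K),\qquad B=(0,2,\dots,K),$$

which differ only at prompt 1. Each has a unique best response. Residents stay where they started, and visitors use prompt 1 under $G$ and prompt 2 under $B$. In particular, the best response to $B$ is $\pi_{\mathtt P}^{\mathtt{init}}$.

*Only $G$ and $B$ are played.* Suppose this holds for all earlier rounds. The rewards recorded under $(k,a)$ then split into batches: $n_0$ initial ones, and one for each round in which prompt $k$ returned $a$. Each batch has one reward from resident $k$ and at most $N-1$ from visitors. So $\widehat\mu_{k,a}\ge\mu_{k,a}/N>\delta$ if $\mu_{k,a}$ is large, and $\widehat\mu_{k,a}<\delta$ otherwise. At each prompt $k$ the designer therefore picks an answer $a$ with $\mu_{k,a}$ large, which means playing $G$ or $B$.

*The designer starts with $G$ and ends with $B$.* Only resident 1 ever contributes to $\widehat\mu_{1,0}$, so this estimate always equals $\mu_{1,0}$. Initially $\widehat\mu_{1,1}=\mu_{1,1}$, so round 1 plays $G$ by (2). If $G$ were played forever, $\widehat\mu_{1,1}$ would converge to the average reward of answer 1 over resident 1 and the visitors. That average is below $\mu_{1,1}/N+\delta<\mu_{1,0}$, contradicting the greedy choice. So $B$ is played at some point. A round of $B$ changes no estimate at prompt 1, so $B$ is played from then on.

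Thus $W_0=u(\pi_{\mathtt P}^{\mathtt{init}},G)$ and $W_\infty=u(\pi_{\mathtt P}^{\mathtt{init}},B)$, and

$$W_0-W_\infty=\mu_{1,1}-\mu_{1,0}>0.$$

Finally, $W_0\ge\mu_{1,1}>1-\epsilon$. Every intent other than resident 1 earns less than $2N\delta$, so $W_\infty<1/N+2N|I|\delta=1/N+\epsilon$. ∎

**Corollary 4.3** (Anonymous, 2026, Theorems 4.3–4.5 and Remark 4.6)**.** *Let $D\ge1$ be an integer, let $|I|,|A|\ge3D$, and let $\epsilon>0$. Robust deterioration with $W_0-W_\infty\ge1/2-\epsilon$ occurs on a non-degenerate set of instances of size $(|I|,2D,|A|)$. This includes size $(3,2,3)$.*

*Proof.* We may assume $\epsilon<1$. Apply Theorem 4.2 with $K=2D$ and $\epsilon/2$, and use $N\ge2$. ∎

**Remark 4.4.** In Theorem 4.2, the ratio $W_\infty/W_0$ tends to $1/N$ as $\epsilon\to0$. So with many intents, almost all utility can be lost, even with two prompts and three answers. The additive loss stays below $1$, whereas in the original block construction it can accumulate over the copies.

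**Remark 4.5.** The condition $|I|>K$ is necessary. Surjectivity of $\pi_{\mathtt P}^{\mathtt{init}}$ gives $|I|\ge K$. If equality holds, each intent starts alone at its prompt and receives its favorite answer. In the absence of ties nobody moves and no estimate changes, so $W_\infty=W_0$.

## AI Use Statement

This note, including its proofs, was written by an AI model.

## Reproducibility Statement

All proofs appear in full above, and none relies on computer calculation.
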